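# The sharp order of the worst-case settling time of the Chen–Li fixed-time algorithm for distributed convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies how the settling time of the fixed-time optimization algorithm of Chen and Li (2018) grows with the network. Gains and exponents are fixed. The worst case is taken over all initial states and all $C^2$ local costs with second derivative at least $\sigma$. On every connected undirected graph with $n$ agents and algebraic connectivity $\lambda$, this time lies between constant multiples of $1/(\sigma\lambda^2)$ and $(\ln n)/(\sigma\lambda^2)$. Hence the power of $n$ in the usual Lyapunov estimate can be replaced by a logarithm. The logarithm cannot be removed, since every unit-weight graph of bounded degree needs time of order at least $(\ln n)/\sigma$. Over unit-weight graphs with at most $n$ agents and $\lambda\ge\lambda_0$, the largest settling time has exact order $\ln(2n\sqrt{\lambda_0})/(\sigma\lambda_0^2)$ for all $\lambda_0$ between $n^{-2}$ and an absolute constant. Two examples complete the results.

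*Keywords:* Distributed algorithm; Resource allocation; Fixed-time convergence; Settling time; Lower bound

## 1. Introduction

Minimizing a sum of private costs under a balance constraint is a basic task in resource allocation and economic dispatch. Linear protocols solve it asymptotically (Xiao & Boyd, 2006; Yi, Hong, & Liu, 2016). Chen and Li (2018) proposed a continuous nonlinear algorithm, with exponents $0<\mu<1<\nu$, whose settling time is bounded independently of the initial state. Later designs use exponential nonlinearities (Lin, Wang, Li, & Yu, 2020), nonlinearities on the edges (Doostmohammadian et al., 2020), or specified-time sampling (Zhou, Lv, Wen, & Wen, 2022).

To assign the settling time in advance, one must know how it depends on the network. Chen and Li build on a power-sum inequality (Zuo, 2015) and a Lyapunov criterion (Polyakov, 2012), which together produce a factor $n^{(\nu-1)/2}$. The underlying scalar inequality was integrated exactly by Aldana-López et al. (2019), but a power of $n$ remains (see Remark 1). The lower bounds known to us do not show whether this growth is real. Those of Olshevsky and Tsitsiklis (2009) concern linear iterations. The Osgood-type bounds of Abdel Aal, Chen, Viola, and Chen (2026) depend on a modulus of the closed loop rather than on the graph. The usual diameter argument is also unavailable. The algorithm runs in continuous time, has unbounded slope at zero and at infinity, and applies the Laplacian twice, so it has no maximum principle in general.

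This note makes two contributions. First, we bound the worst-case settling time from both sides on every connected graph, within a logarithmic factor (Theorem 1). Second, we prove a logarithmic lower bound on every graph with bounded degrees and comparable weights (Theorem 2). This gives the exact order on all bounded-degree expanders, and the exact extremal order in terms of $n$ and $\lambda$ (Corollary 1). The slow trajectory is a front that recedes along the level sets of a Green function, and the costs are then fitted to it. Fitting an objective to a trajectory is a familiar idea in oracle complexity (Nemirovski & Yudin, 1983). The difficulty here is that the objective must be separable.

**Notations:** $\mathbf 1$ is the all-ones vector, $\mathbf 1_S$ is the indicator of a set $S$, and $e_i$ is the $i$th unit vector. The Euclidean norm is $\|\cdot\|$ and the $p$-norm is $\|\cdot\|_p$. We write $r^\pm=\max(\pm r,0)$ and $\mathrm{sig}(r)^\mu=\mathrm{sign}(r)|r|^\mu$. Scalar functions and inequalities act on vectors entrywise. The symbol $\asymp$ denotes equality up to positive constant factors.

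## 2. Preliminaries and problem formulation

### 2.1. Graph theory

Let $G$ be a connected undirected graph on $n\ge2$ nodes, with weights $a_{ij}=a_{ji}>0$ on its edges and $a_{ij}=0$ otherwise. The smallest edge weight is $\underline a$. The Laplacian is given by $(Lf)_i=\sum_ja_{ij}(f_i-f_j)$. Its smallest positive eigenvalue is $\lambda$, and its pseudoinverse is $L^\dagger$. Define
$$\chi=n\lambda^2\max_i\|L^\dagger e_i\|^2 .$$

For an integer $\ell\ge1$, call $G$ a *$(\Delta,\ell)$-graph* if:

- $\underline a\ge1$ and $\sum_ja_{ij}\le\Delta$ for all $i$;
- any two distinct nodes with three or more neighbors are at least $\ell$ edges apart.

Every connected unit-weight graph of maximum degree $\Delta$ is a $(\Delta,1)$-graph.

We also use the existence of expanders. There is $c_*>0$ such that, for every sufficiently large even $M$, some 3-regular unit-weight graph on $M$ nodes has $\lambda\ge c_*$ (Friedman, 2008).

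### 2.2. Several useful lemmas

The first two lemmas are of a known type, and we include proofs for completeness. For Lemma 1, compare Lyons and Oveis Gharan (2018). Lemma 2 uses Maz'ya's truncation method (see Bakry, Coulhon, Ledoux, & Saloff-Coste, 1995).

**Lemma 1.** *One has $1\le\chi\le\min\{n,\,2n\sqrt{\lambda/\underline a}\}$. Moreover, for all $i,j$ and $t\ge0$,*
$$L^\dagger_{ij}\ge-\frac tn-\frac{2e^{-\lambda t}}{\sqrt{\underline a\lambda}}.\tag{1}$$

**Proof.** Let $u=L^\dagger e_i$, so that $u\perp\mathbf 1$ and $u_i=u^TLu=L^\dagger_{ii}>0$. Take a simple path from $i$ to a node where $u\le0$. Telescoping $(u^+)^2$ along it and applying the Cauchy–Schwarz inequality gives
$$u_i^2\le2\|u\|\sqrt{u^TLu/\underline a}\le 2u^TLu/\sqrt{\underline a\lambda}.$$
Thus $L^\dagger_{ii}\le2/\sqrt{\underline a\lambda}$. The bounds on $\chi$ follow from $\|L^\dagger e_i\|^2\le L^\dagger_{ii}/\lambda\le\lambda^{-2}$ and $\sum_i\|L^\dagger e_i\|^2\ge\lambda^{-2}$.

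Next, write
$$L^\dagger=\int_0^t\big(e^{-sL}-\mathbf 1\mathbf 1^T/n\big)\,ds+e^{-tL}L^\dagger .$$
The entries of $e^{-sL}$ are nonnegative. The last matrix lies between $0$ and $e^{-\lambda t}L^\dagger$ in the semidefinite order. Its entries are therefore at most $e^{-\lambda t}\max_iL^\dagger_{ii}$ in absolute value, which gives (1). ∎

**Lemma 2.** *There is a nonzero $z\in\{-1,0,1\}^n$ with $z\perp\mathbf 1$ and $\|L^\dagger z\|\ge\|z\|/(32\lambda)$.*

**Proof.** Choose an eigenvector $u$ for $\lambda$ that is positive on at most $n/2$ nodes, and let $f=u^+$. Then $f^TLf\le f^TLu=\lambda\|f\|^2$. For $k\in\mathbb Z$, put $f^{(k)}=\min\{(f-2^k)^+,2^k\}$ and $A_k=\{i:f_i\ge2^{k+1}\}$.

The vectors $f^{(k)}$ sum to $f$, and their increments along any edge have a common sign. Also $\|f\|^2\le16\sum_k4^k|A_k|$. Therefore
$$\sum_k(f^{(k)})^TLf^{(k)}\le f^TLf\le16\lambda\sum_k4^k|A_k|.$$
So for some $k$ with $m=|A_k|>0$, the vector $h=2^{-k}f^{(k)}$ satisfies $h^TLh\le16\lambda m$.

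Let $z$ equal $1$ on $A_k$, $-1$ on $m$ nodes where $f=0$, and $0$ elsewhere. Then $m^2=(z^Th)^2\le16\lambda m\,z^TL^\dagger z$. Since $\|z\|^2=2m$, the claim follows. ∎

**Lemma 3.** *Let $G$ be a $(\Delta,\ell)$-graph and $Q=2\Delta^3$. Suppose that $f\ge0$ and $Lf\ge-\alpha$, where $\alpha\ge0$. Then, for every node $i$ and every neighbor $j$ of $i$,*
$$\max\{|f_i-f_j|,\ (Lf)_i\}\le Q\,(f_i/\ell+\alpha\ell).$$

**Proof.** Call $I_{ij}=a_{ij}(f_i-f_j)$ the current from $i$ to $j$. If a current $I'>\alpha$ enters a node along one edge, the currents leaving along its other edges sum to at least $I'-\alpha>0$.

Suppose that $I=I_{ij}>2\Delta\alpha\ell$. Start a walk with the edge $(i,j)$ and extend it to $\ell$ edges, always following the largest outgoing current. While the currents are positive, $f$ decreases strictly, so no node repeats. Hence at most one inner node of the walk has three or more neighbors.

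Each inner node reduces the current by at most $\alpha$, and the exceptional node also divides it by at most $\Delta$. By induction, every current on the walk is at least $I/\Delta-(\ell-1)\alpha>I/(2\Delta)+\alpha$, so the walk can be completed. Each step lowers $f$ by at least $I/(2\Delta^2)$, which gives $f_i\ge\ell I/(2\Delta^2)$.

In all cases, therefore, $I_{ij}\le\bar I:=2\Delta^2(f_i/\ell+\alpha\ell)$. Node $i$ has at most $\Delta$ neighbors, so $(Lf)_i\le\Delta\bar I$ and $I_{ij}\ge-\alpha-(\Delta-1)\bar I\ge-\Delta\bar I$. Finally, $|f_i-f_j|\le|I_{ij}|$. ∎

### 2.3. Problem formulation

Agent $i$ holds a scalar $x_i$, an endowment $X_{i0}$ and a private cost $C_i$. The agents must solve
$$\min\ C(x)=\sum_{i=1}^nC_i(x_i)\qquad\text{s.t.}\qquad\sum_{i=1}^nx_i=\sum_{i=1}^nX_{i0}.\tag{2}$$

**Assumption 1.** The graph $G$ is fixed, undirected and connected.

**Assumption 2.** Each $C_i$ belongs to $C^2(\mathbb R)$ and satisfies $C_i''\ge\sigma>0$.

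As in Chen and Li (2018), no upper bound is imposed on $C_i''$. The unique solution $x^*$ of (2) is the feasible point at which all marginal costs agree.

## 3. Main results

In vector form, the algorithm of Chen and Li reads
$$\dot y=\phi(L\psi),\qquad x=X_0-Ly,\qquad\psi_i=C_i'(x_i),\tag{3}$$
where $\phi(r)=k_1\mathrm{sig}(r)^\mu+k_2\mathrm{sig}(r)^\nu$, with $k_1,k_2>0$ and $0<\mu<1<\nu$. The settling time of a solution is the first time from which $x(t)=x^*$. Let $T(G)$ be its supremum over all costs satisfying Assumption 2, all $X_0$ and $y(0)$, and all solutions of (3).

The gains enter only through
$$\kappa=k_1^{(\nu-1)/(\nu-\mu)}\,k_2^{(1-\mu)/(\nu-\mu)} .$$
Indeed, divide $x,y,\psi$ by $(k_1/k_2)^{1/(\nu-\mu)}$ and multiply time by $\kappa$. This preserves Assumption 2 and turns both gains into $1$. All proofs below therefore take $k_1=k_2=\kappa=1$.

**Theorem 1.** *Under Assumptions 1 and 2,*
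$$\frac1{1536\,\kappa\sigma\lambda^2}\le T(G)\le\frac1{\kappa\sigma\lambda^2}\left(\frac1{1-\mu}+\frac1{\nu-1}+\frac12\ln\chi\right).\tag{4}$$

**Proof.** Let $z=L\psi$ and $W=2\sigma\lambda^2(C(x)-C(x^*))$. Along (3),
$$\dot W=-2\sigma\lambda^2D,\qquad D=\|z\|_{1+\mu}^{1+\mu}+\|z\|_{1+\nu}^{1+\nu}.$$
In particular, $x$ stays bounded and solutions exist for all $t\ge0$.

The projection of $\psi$ onto $\mathbf 1^\perp$ is $L^\dagger z$, and $x-x^*\perp\mathbf 1$. Strong convexity therefore gives $W\le\|\lambda L^\dagger z\|^2\le\|z\|^2$. The matrix $\lambda L^\dagger$ has norm $1$ from the 2-norm to the 2-norm, and norm $\sqrt{\chi/n}$ from the 1-norm to the 2-norm. By the Riesz–Thorin theorem,
$$W\le(\chi/n)^{(1-\mu)/(1+\mu)}\|z\|_{1+\mu}^2 .$$
Combining this with $D\ge\|z\|^2$ and Hölder's inequality, we obtain
$$D\ge W\max\left\{\Big(\frac{n}{\chi W}\Big)^{(1-\mu)/2},\ 1,\ \Big(\frac Wn\Big)^{(\nu-1)/2}\right\}.$$
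Use the three terms on $(0,n/\chi]$, $[n/\chi,n]$ and $[n,\infty)$, respectively. The integrals of $dW/D$ over these ranges are at most $2/(1-\mu)$, $\ln\chi$ and $2/(\nu-1)$. This proves the upper bound.

For the lower bound, take $C_i=\sigma x_i^2/2$ and $\psi(0)=L^\dagger z(0)$, with $z(0)$ given by Lemma 2. The optimum then has $\psi=0$. The function $J=\sum_i\int_0^{z_i}\phi$ satisfies $\dot J=-\|\dot\psi\|^2/\sigma$ and $J(0)\le\frac32\|z(0)\|^2$. If the solution settles at time $t_1$, then
$$\frac{\|z(0)\|^2}{1024\lambda^2}\le\|\psi(0)\|^2\le t_1\int_0^{t_1}\|\dot\psi\|^2dt\le\tfrac32\sigma t_1\|z(0)\|^2 .\qquad∎$$

**Remark 1.** The usual argument retains only $D\ge W^{(1+\mu)/2}+n^{(1-\nu)/2}W^{(1+\nu)/2}$. Even when integrated exactly, it gives a bound of order
$$n^{(1-\mu)(\nu-1)/(2(\nu-\mu))}\big/(\kappa\sigma\lambda^2).$$
Since $\chi\le n$, Theorem 1 replaces this power by a logarithm for every pair of exponents.

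To show that the logarithm is needed, we first give conditions under which a prescribed path is nearly followed by (3) for some admissible costs. Let $\gamma=\phi^{-1}$. It is odd and $C^1$. Since $\mu\le r\phi'(r)/\phi(r)\le\nu$ for $r\ne0$,
$$|\gamma(w)|/\nu\le|w|\gamma'(w)\le|\gamma(w)|/\mu .\tag{5}$$
For a nonconstant vector $v$, let $\theta$ be the unique number with $\sum_i\gamma(v_i-\theta)=0$. By the implicit function theorem, $\theta$ is a $C^1$ function of $v$.

**Lemma 4.** *Let $v(s)$, $0\le s\le s_1$, be a $C^1$ path of nonconstant vectors, and put*
$$z=\gamma(v-\theta\mathbf 1),\qquad p=-L^\dagger\,\frac{dz}{ds},\qquad F=Lv .$$
*Suppose there are disjoint nonempty node sets $S,B$ and constants $\tau>0$ and $\beta$ such that, for all $s$,*
$$p_i-\beta>\tau F_i\ge0\ \text{ on }S,\qquad p_i-\beta<\tau F_i\le0\ \text{ on }B,\qquad F_i=0\ \text{ elsewhere}.\tag{6}$$
*Then $T(G)\ge\tau s_1/\sigma$.*

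The agents in $S$ will sell the resource and those in $B$ will buy it. The others will have costs so steep that they hardly trade.

**Proof.** Add to $v$ a small positive multiple of $L^\dagger(\mathbf 1_S/|S|-\mathbf 1_B/|B|)$. By compactness, (6) is preserved, and now $F>0$ on $S$ and $F<0$ on $B$.

Set $t=\tau s/\sigma$, $t_1=\tau s_1/\sigma$ and $\bar\psi=L^\dagger z+\beta s\mathbf 1$. Write $\mathcal F(\psi)=L\phi(L\psi)$. Then $\mathcal F(\bar\psi)=F$ and $\dot{\bar\psi}=-(\sigma/\tau)(p-\beta\mathbf 1)$. Hence $\psi=\bar\psi$ satisfies
$$\mathcal F_i(\psi)\ne0,\qquad-\dot\psi_i/\mathcal F_i(\psi)>\sigma\qquad(i\in S\cup B,\ 0\le t\le t_1).\tag{7}$$

Let $P$ be the set of remaining nodes, and let $H\ge\sigma$. Define $\psi=\bar\psi+\xi$, where $\xi$ is supported on $P$, $\xi(0)=0$, and
$$\dot\psi_i=-H\mathcal F_i(\psi)\qquad(i\in P).$$
A local solution exists by Peano's theorem. Since $\mathcal F(\bar\psi)$ vanishes on $P$,
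$$\tfrac12\tfrac d{dt}\|\xi\|^2=-H(L\xi)^T\big[\phi(L\bar\psi+L\xi)-\phi(L\bar\psi)\big]-\xi^T\dot{\bar\psi}.$$
A nonzero $\xi$ supported on $P$ is nonconstant, so $L\xi\ne0$. The factor multiplying $-H$ is then positive, because $\phi$ is strictly increasing. For each $r>0$, this factor has a positive minimum over $\|\xi\|=r$ and $t\in[0,t_1]$. For large $H$, the solution therefore exists on $[0,t_1]$ and satisfies $\|\xi\|<r$. On $S\cup B$ we have $\dot\psi_i=\dot{\bar\psi}_i$, so (7) persists when $r$ is small.

Now put $X_0=0$, $y=\int_0^t\phi(L\psi)$ and $x=-Ly$, so that $\dot x=-\mathcal F(\psi)$. The costs are chosen as follows.

- For $i\in P$, take $C_i(x_i)=\psi_i(0)x_i+Hx_i^2/2$.
- For $i\in S\cup B$, (7) shows that $x_i(t)$ is strictly monotone and that $\psi_i$ is a $C^1$ function of $x_i$ with slope above $\sigma$. Extend this function to $\mathbb R$ by its tangent lines at the endpoints, and let $C_i$ be a primitive.

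These costs satisfy Assumption 2, and $(x,y,\psi)$ solves (3). Since $\mathcal F(\psi(t_1))\ne0$, the point $x(t_1)$ is not optimal. ∎

**Theorem 2.** *There are $c>0$ and $N_0$, depending only on $\Delta,\mu,\nu$, such that every $(\Delta,\ell)$-graph with $n\ge N_0\ell$ nodes satisfies*
$$T(G)\ge\frac{c\,\ell^4\ln(n/\ell)}{\kappa\sigma}.\tag{8}$$

**Proof.** Let $N=n/\ell$, which we take sufficiently large throughout. The constants $c_1,c_2,c_3$ and those implied by $O(\cdot)$ depend only on $\Delta,\mu,\nu$.

If $\lambda^{-2}\ge\ell^4\ln N$, then (8) follows from Theorem 1. We may thus assume that $\lambda^{-1}<\ell^2\sqrt{\ln N}$. Put
$$\Gamma=\ell^2\ln^2N,\qquad\varepsilon=\frac{\Gamma}{n\ell}=\frac{\ln^2N}N,\qquad\delta=N^{-\mu/2}.$$
Applying (1) with $t=\Gamma/2$ shows that the symmetric matrix
$$K=L^\dagger+(\Gamma/n)\mathbf 1\mathbf 1^T$$
has nonnegative entries. It satisfies $K\mathbf 1=\Gamma\mathbf 1$ and agrees with $L^\dagger$ on $\mathbf 1^\perp$.

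*Step 1: the buyers and the Green function.* Fix any node $o$ and let $h=Ke_o/\ell$. The vectors $h$ and $Kh$ are nonnegative, with means $\varepsilon$ and $\Gamma\varepsilon$. By Markov's inequality, the set
$$B=\{i\ne o:\ h_i\le8\varepsilon,\ (Kh)_i\le8\Gamma\varepsilon\}$$
has at least $n/2$ elements. Define $g=K(e_o-\mathbf 1_B/|B|)/\ell$. Then
$$g\perp\mathbf 1,\qquad Lg=(e_o-\mathbf 1_B/|B|)/\ell,\qquad h-2\varepsilon\le g\le h.\tag{9}$$

Apply Lemma 3 to $f=g+2\varepsilon$ with $\alpha=2/(n\ell)$, noting that $\alpha\ell^2\le\varepsilon$. For adjacent $i,j$, it gives
$$|g_i-g_j|\le Q(g_i+3\varepsilon)/\ell .\tag{10}$$
At $o$, it gives $1\le Q(g_o+3\varepsilon)$, so $g_o\ge1/(2Q)$.

*Step 2: truncation.* Let $\eta$ be the concave $C^1$ function with $\eta(r)=r$ for $r\le1$, $\eta'(r)=2-r$ on $[1,2]$, and $\eta(r)=3/2$ for $r\ge2$. Let $N^{\mu/8}\le\rho\le4QN^{\mu/4}$, so that $\rho\varepsilon\le N^{-2/3}$. We claim that $u=\rho g$ satisfies
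$$L\eta(u)=R-\frac{\rho}{\ell|B|}\mathbf 1_B,\qquad0\le R\le\frac{c_1}{\ell^2}\,\mathbf 1_{\{1/(4Q)\le u\le4Q\}},\tag{11}$$
with $c_1=5\Delta Q^2$.

To see this, write $(L\eta(u))_i=\eta'(u_i)(Lu)_i+R_i$, where
$$R_i=\sum_ja_{ij}\big[\eta(u_i)+\eta'(u_i)(u_j-u_i)-\eta(u_j)\big].$$
Since $u_o\ge2$ and $u<1$ on $B$, (9) gives the identity in (11).

Each bracket lies in $[0,(u_i-u_j)^2/2]$. It vanishes unless the smaller endpoint value $u_-$ is below $2$ and the larger one $u_+$ is above $1$. For such an edge, (10) gives
$$u_+-u_-\le Q(u_-+3\rho\varepsilon)/\ell\le3Q/\ell .$$
Hence $u_+\le4Q$. Also $1<(1+Q)u_-+3Q\rho\varepsilon$, so $u_-\ge1/(4Q)$. This proves (11).

*Step 3: the path.* For $0\le s\le s_1:=(\mu/8)\ln N$, put
$$\rho=N^{\mu/4}e^{-s},\qquad u=\rho g,\qquad v=\eta(u),$$
and let $S=\{i:g_i\ge N^{-\mu/4}/(4Q)\}$. The set $S$ contains $o$ and is disjoint from $B$, and $v$ is nonconstant. By (11), $F=Lv$ is nonnegative on $S$, negative on $B$ and zero elsewhere. It remains to verify the conditions on $p$ in (6).

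*Step 4: the offset $\theta$ is negligible.* Let $w=v-\theta\mathbf 1$, $z=\gamma(w)$ and $d=\gamma'(w)$. Let $b=-dv/ds$, so that $b_i=u_i\eta'(u_i)$. Then
$$-2\rho\varepsilon\le b\le v\le\rho h,\qquad|b|\le|v|.\tag{12}$$
The number $\theta$ lies between the extreme entries of $v$. Hence $\theta\ge-2\rho\varepsilon$, $|w|\le2$ and $d=O(1)$.

Suppose that $\theta>4\rho\varepsilon$. The mean of $v^+$ is at most $\rho\varepsilon$, so at least half of the nodes have $v_i\le\theta/2$. Since $\sum_iz_i=0$,
$$\frac n2\gamma(\theta/2)\le\sum_iz_i^-=\sum_iz_i^+\le\sum_i\gamma(v_i^+)=O(n\rho\varepsilon).$$
Applying $\phi$ gives $\theta=O((\rho\varepsilon)^\mu)$. In every case, then,
$$\omega:=|\theta|+2\rho\varepsilon=O(N^{-2\mu/3}).$$

Let $q=-dz/ds$, so that $q_i=d_i(b_i+\theta')$ with $\theta'=d\theta/ds$. From $\sum_iq_i=0$ we get $\theta'=-\sum_id_ib_i/\sum_id_i$. Every negative entry of $w$ is at least $-\omega$. Thus (5) and $\sum_iz_i=0$ give
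$$\sum_id_i|w_i|\le\frac2\mu\sum_{w_i<0}|z_i|\le\frac{2\nu}\mu\,\omega\sum_id_i .$$
Since $|b_i|\le|w_i|+|\theta|$, it follows that $|\theta'|=O(\omega)$. In particular, $|\theta|$, $|\theta'|$ and $\rho\varepsilon$ are all at most $\delta$. With (12), this yields
$$-O(\delta)\le q_i\le O(\rho h_i+\delta)\qquad\text{for all }i.\tag{13}$$

On the layer $\Omega=\{i:1/(16Q^2)\le u_i\le1\}$ we have $b_i=v_i=u_i$. There both $w_i$ and $b_i+\theta'$ are at least $1/(32Q^2)$. Hence $q_i\ge c_2$ on $\Omega$, for some $c_2>0$.

*Step 5: comparison.* Let $\tilde v=\eta(4Qu)$. Applying (11) with $4Q\rho$ in place of $\rho$ gives $L\tilde v\le c_1\ell^{-2}\mathbf 1_\Omega$. With $c_3=c_2/c_1$, Step 4 then implies
$$q-c_3\ell^2L\tilde v\ge-O(\delta).$$
Multiply by the nonnegative matrix $K$. We have $Kq=p$, and $KL\tilde v$ equals $\tilde v$ minus its mean. That mean is nonpositive, because $\eta(r)\le r$ and $g\perp\mathbf 1$. Therefore
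$$p\ge c_3\ell^2\tilde v-O(\Gamma\delta).\tag{14}$$

Choose
$$\tau=\frac{c_3\ell^4}{2c_1},\qquad\beta=\ell^2N^{-\mu/4}.$$
Note that $\Gamma\delta/\beta\to0$ as $N\to\infty$.

On $S$ we have $\tilde v_i\ge N^{-\mu/8}$. Moreover, $F_i>0$ forces $u_i\ge1/(4Q)$ and hence $\tilde v_i\ge1$. Thus $F_i\le c_1\ell^{-2}\tilde v_i$ throughout $S$, and (14) gives
$$p_i-\beta>\tfrac12c_3\ell^2\tilde v_i\ge\tau F_i\qquad(i\in S).$$

On $B$, (13) and the definition of $B$ give
$$p_i=(Kq)_i\le O\big(\rho(Kh)_i+\Gamma\delta\big)=O(\Gamma\delta).$$
Also $\tau|F_i|=O(\ell^2\rho/N)=O(\ell^2\delta)$. Hence $p_i-\beta<\tau F_i$ on $B$.

All conditions in (6) hold, and Lemma 4 gives $T(G)\ge\tau\mu\ln N/(8\sigma)$. ∎

**Remark 2.** Faster growth of $\phi$ at infinity does not help. The proof of (8) uses only the following properties:

- $\phi$ is an odd homeomorphism of $\mathbb R$ that is $C^1$ with $\phi'>0$ away from $0$;
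- $r/\phi(r)\to0$ as $r\to0$;
- $r\phi'(r)/\phi(r)$ lies between two positive constants on $(0,\gamma(2)]$.

For every such $\phi$, (8) holds with $\kappa=1$ and with constants depending on $\Delta$ and $\phi$. This covers exponential laws such as $e^{|r|^{1-\mu}}\mathrm{sig}(r)^\mu$.

**Corollary 1.** *Consider connected unit-weight graphs. The constants below may depend on $\mu$ and $\nu$.*

*(i) If the maximum degree is at most $\Delta$, then $T(G)\ge c_\Delta(\ln n)/(\kappa\sigma)$ for some $c_\Delta>0$. On every family with bounded degrees and with $\lambda$ bounded away from zero, $T(G)\asymp(\ln n)/(\kappa\sigma)$.*

*(ii) There is an absolute constant $c_0>0$ such that, for $n^{-2}\le\lambda_0\le c_0$,*
$$\max\{T(G):G\text{ has at most }n\text{ nodes and }\lambda\ge\lambda_0\}\asymp\frac{\ln(2n\sqrt{\lambda_0})}{\kappa\sigma\lambda_0^2}.$$
*This order is attained by graphs of maximum degree at most three.*

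**Proof.** Part (i) follows from Theorem 2 with $\ell=1$ and from Theorem 1. The latter also covers $n<N_0$, because $\lambda\le2\Delta$.

The upper bound in (ii) follows from (4) and Lemma 1, since $\lambda^{-2}(1+\ln(2n\sqrt\lambda))$ decreases for $\lambda\ge n^{-2}$.

For the lower bound, take a 3-regular graph on $M$ nodes with algebraic connectivity at least $c_*$. Replace each edge by a path of $\ell$ edges. The result is a $(3,\ell)$-graph with between $M\ell$ and $3M\ell/2$ nodes.

To bound its algebraic connectivity, let $f$ have mean zero over the $M$ original nodes. The sum of $f^2$ over those nodes is at most $\ell f^TLf/c_*$. At a new node, $f^2$ is at most twice its value at a chosen end of that node's path, plus $2\ell$ times the sum of the squared increments along the path. Summing gives $\|f\|^2\le(7/c_*+2)\ell^2f^TLf$. Hence $\lambda\ge c_0/\ell^2$ with $c_0=(7/c_*+2)^{-1}$.

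Choose $\ell=\lfloor\sqrt{c_0/\lambda_0}\rfloor$, and let $M$ be the largest even integer not exceeding $2n/(3\ell)$. If $n\sqrt{\lambda_0}$ exceeds a sufficiently large constant, Theorem 2 gives the claim. Otherwise the logarithm is bounded. In that case apply Theorem 1 to the path on $\lceil\lambda_0^{-1/2}\rceil$ nodes, for which $\lambda_0\le\lambda\le10\lambda_0$. ∎

## 4. Examples

**Example 1 (no logarithm on low-dimensional lattices).** Let $G$ be the unit-weight torus of side $m\ge3$ in dimension one, two or three. By symmetry, $\chi=\sum(\lambda/\lambda')^2$, summed over the positive eigenvalues $\lambda'$ with multiplicity. These eigenvalues are indexed by distinct nonzero integer vectors $j$ with entries in $[-m/2,m/2]$, and are at least $16\|j\|^2/m^2$. Since $\lambda\asymp m^{-2}$ and $\sum_j\|j\|^{-4}$ converges in these dimensions, $\chi$ is bounded. Theorem 1 gives $T(G)\asymp m^4/(\kappa\sigma)$, so the order of the lower bound in (4) is attained as well.

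**Example 2 (the logarithm with identical quadratic costs).** The costs built for Theorem 2 come with no uniform upper bound on their curvature. On weighted graphs, such a bound would not remove the logarithm from (4).

Let $L_0=3(I-P_0)$ be the Laplacian of a 3-regular graph on $n\ge6$ nodes with algebraic connectivity at least $c_*$. The binomial series gives
$$L:=L_0^{1/2}=\sqrt3\Big(I-\sum_{k\ge1}\pi_kP_0^k\Big),\qquad\pi_k>0,\quad\sum_k\pi_k=1 .$$
Thus $L$ is the Laplacian of a weighted complete graph with $c_*\le\lambda^2\le6$. For $C_i=\sigma x_i^2/2$ and unit gains, $z=L\psi$ obeys $\dot z=-\sigma L_0\phi(z)$.

Let $r=\lfloor\log_2(n/6)\rfloor$. A ball of radius $r$ about a node $o$ of the 3-regular graph has at most $n/2$ nodes. We can therefore choose $z(0)\in\{-1,1\}^n$ with sum zero and equal to $1$ on this ball. The sums $\sum_i((\pm z_i-1)^+)^2$ do not increase, so $|z|\le1$ for all time.

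On $[-1,1]$ we have $\phi(1)-\phi(\zeta)\le(\nu+3)(1-\zeta)$. Hence
$$\tfrac d{dt}(1-z_i)\le\sigma(\nu+3)\sum_{j\sim i}(1-z_j),$$
where the sum runs over the three neighbors of $i$ in the 3-regular graph. Iterating $r+1$ times, in the manner of Lieb and Robinson (1972), yields
$$1-z_o(t)\le\frac{2\,(3\sigma(\nu+3)t)^{r+1}}{(r+1)!}.$$
So $z_o(t)>0$ for $t<(r+1)/(6e\sigma(\nu+3))$. Together with Theorem 1, this shows that the settling time has order $(\ln n)/(\sigma\lambda^2)$.

## 5. Conclusion

The worst-case settling time of the Chen–Li algorithm exceeds the scale $1/(\kappa\sigma\lambda^2)$ by at most a logarithmic factor. This factor occurs on every unit-weight bounded-degree expander. For unit weights and the range in Corollary 1(ii), no estimate in terms of the number of agents and a lower bound on $\lambda$ can be improved by more than a constant factor.

The lower bounds concern algorithms of the form (3), not all distributed protocols. Two questions remain open. One is the exact order of $T(G)$ on each individual graph. The other is whether identical quadratic costs already force the logarithm on bounded-degree expanders.
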